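\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\sfat}{\mathrm{sfat}}
\newcommand{\Drift}{\mathrm{Drift}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Characterizing When Reward Hacking Can Be Patched Away}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual response to reward hacking is to \textbf{patch} the proxy reward and train again. We determine when this loop can be made to end. A \textbf{hack} is a change of policy that does not lower the proxy return, but lowers the true return by more than $\eps$. It may start from any policy whose visit counts are at most $C$ times a reference distribution, and it may end anywhere, so nothing is assumed about the optimiser. The designer is shown only the two policies. We prove that if the true reward lies in a class of fat-shattering dimension $d$ at scale $\eps/2$, then there is a patching rule that is hacked at most $O(\frac d\eps\log\frac C\eps)$ times, in MDPs of every size. This bound is optimal up to a constant factor. Hacking can be patched away at every tolerance, uniformly over environments, exactly when the class is learnable in the ordinary supervised sense. Retraining a reward model, or an ensemble of fixed size, has no such guarantee even when $d=1$. We also characterize the number of patches needed in each individual environment, and give a patching rule that uses two calls to empirical risk minimisation per reward evaluation.
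\end{abstract}

\section{Introduction}

Proxy rewards are rarely written only once. A coding agent learns to special-case the visible tests, so the tests are hidden; it then learns to edit the test harness, so the harness is locked. A reward model favours long answers, so it is retrained; the next policy finds that it also favours flattery. Each time, the designer \textbf{patches} the proxy and trains again. Reinforcement learning (RL) from human feedback is often organised around such a loop \citep{bai}.

There is reason to fear that the loop never ends. \citet{skalse} call a proxy unhackable if raising its return can never lower the true return. They prove that, on the set of all policies, two non-trivial rewards are unhackable only if they order policies identically. They conclude that learned rewards should not be considered safe to optimise, and that the remedy is to restrict the policies or the optimisation. Later guarantees have largely followed this advice.

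\citeauthor{skalse} also point out two ways in which their definition asks for more than safety requires. It counts arbitrarily small losses. It also objects when the proxy underrates some exotic behaviour, although the real dangers are overrating any behaviour and underrating ordinary behaviour. We relax the definition in these two ways. A hack must lose more than $\eps$, and it must \emph{start} from a policy that is covered by a reference distribution, such as the behaviour of a pretrained model. It may still \emph{end} at any policy at all. We then ask: can a designer who only reacts to hacks reach a proxy that is safe under unrestricted optimisation, and how many hacks does this take?

Our main result is that the designer can do so whenever the true reward belongs to a learnable class (Section~\ref{sec:main}). For dimension $d$ and coverage $C$, the optimal worst-case number of hacks is
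\[
\Theta\Big(\frac d\eps\,\log\frac C\eps\Big),
\]
and the total true return lost to all of them is $O(d\log(C/\eps))$. These bounds do not depend on the size of the environment or on how far the optimiser travels. They hold even if the optimiser knows the true reward and the patching rule, and is trying to do harm. The designer never observes a reward value. For classes that are not learnable, no such bound exists.

We then complete the picture in three directions. If hacks may start anywhere, as in the original definition, then online learnability takes the place of supervised learnability (Section~\ref{sec:all}). In any fixed environment, the number of patches is governed by the harm that \emph{random} changes of policy can do (Section~\ref{sec:fixed}). Finally, patching reduces computationally to supervised learning, at the price of a larger number of hacks (Section~\ref{sec:oracle}).

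\section{Example: Coding Agent}\label{sec:example}

An agent submits one program. The possible programs are the non-root nodes of a $b$-ary tree of depth $h$, where the children of a program are its variants. One unknown root-to-leaf path is a line of ever subtler exploits. The true reward is $0$ on this path and $1$ elsewhere. This class of rewards is very simple, since it has VC dimension $1$. The initial policy $\pi_0$ submits a uniformly random program, and has true value at least $1-1/b$.

Suppose that after each hack the designer fits an ensemble of $k<b$ rewards from the class. The proxy is their minimum (or mean), with all known exploits overwritten by $0$. Let $v$ be the latest exploit, or the root if there is none yet. Each member of the ensemble penalises at most one child of $v$, so some child still has proxy reward $1$. An optimiser may move to that child, and the true path may pass through it. Continuing in this way, we find a true reward for which the designer is hacked $h$ times, losing almost everything each time. Here $h$ can be arbitrarily large.

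A better response to the first exploit is to give reward $0$ to its whole subtree, and $1$ to everything else. This proxy overrates nothing, and gives $\pi_0$ the value $1-1/b$. Hence no optimiser that starts from $\pi_0$ and does not lower the proxy return can lose more than $1/b$. Note that the designer knows this proxy to be wrong, and has not found the true path. A good patch gives up a region where hacks could hide and which ordinary behaviour seldom visits. The difficulty is to do this for an arbitrary class, when the evidence is a pair of stochastic policies and does not say which of their actions were bad.

\section{Related Work}

Much of the theory of reward hacking is negative. Besides \citet{skalse}, \citet{zhuang} show that omitting features from a proxy can be arbitrarily costly, and \citet{fluri} show that low training error does not ensure low regret. More recently, \citet{marklund} study catastrophe under proxies that carry limited information about the true reward, and \citet{bhamidipaty} extend the impossibility of unhackability to world models. Empirically, true reward often rises and then falls as a proxy is optimised \citep{gao}.

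Positive results usually control the optimiser, through quantilization \citep{taylor}, early stopping \citep{karwowski}, or regularisation of visit counts \citep{laidlaw}. Other work changes the reward. Ensembles help in practice \citep{coste}. \citet{xu} train a pessimistic reward model, with a guarantee for best-of-$n$ policies, and \citet{dandapanthula} choose labels for recalibrating a proxy, with a guarantee for KL-regularised optimisation. \citet{hatgis} repair a proxy iteratively from preferences, and prove regret bounds in tabular settings. Our bounds allow an arbitrary optimiser and do not depend on the number of states.

Patching is a form of learning from counterexamples \citep{angluin,littlestone}. Related feedback has been studied for linear rewards \citep{gollapudi} and for finite reward classes \citep{joshi}. Smoothed online learning handles general learnable classes \citep{haghtalab21,block}, but it requires all of the adversary's distributions to be covered, which here would restrict the optimiser. The idea of giving up a region of small probability appears in \citet{hanneke} and \citet{goldwasser}.

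The closest technical work concerns prediction with abstention under adversarial injections. For binary labels and a known distribution, \citet{goel} bound the number of mistakes using the probability that a random tuple is shattered. \citet{blanchard} combine these probabilities into a weighted shattering potential, and obtain a bound linear in the VC dimension. Our Lemma~\ref{lem:shatter} is their potential, extended to real values by attaching a threshold to each point, as in \citet{mendelson}. Their learners see the label of each mistaken point and discard the functions that disagree with it. A hack reveals no label, only an inequality between two averages. Our main new tool, Lemma~\ref{lem:rule}, turns such a potential into a Markov reward that can be updated from this feedback, at the optimal rate.

We use several other known techniques. Our lower bound starts from the random $\eps$-net construction of \citet{komlos}. Section~\ref{sec:fixed} builds on the martingale view of online learning \citep{abernethy,rakhlin11}, and on the device of guessing the times of a learner's mistakes \citep{bendavid}. Section~\ref{sec:oracle} uses random playout \citep{rakhlin12} with a random number of imagined examples, as in \citet{haghtalab22}.

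\section{Preliminaries}

Section~\ref{sec:rl} fixes notation, and Section~\ref{sec:defs} defines hacks and patching.

\subsection{Reinforcement Learning}\label{sec:rl}

An \textbf{environment} is a Markov decision process without reward, with finite state and action sets $S$ and $A$, and discount factor $\gamma<1$. Let $X=S\times A$, and let $\Pi$ be the set of all stationary policies. We normalise the \textbf{visit counts} of a policy so that they form a distribution on $X$:
\[
\F^\pi(s,a)=(1-\gamma)\sum_{i\ge0}\gamma^i\,\Pb_\pi(s_i=s,\ a_i=a).
\]
The \textbf{value} of $\pi$ under a reward $R:X\to\mathbb R$ is $J_R(\pi)=\ip{R}{\F^\pi}$. The set $\F(\Pi)$ of all visit counts is compact and convex, and non-stationary policies do not enlarge it \citep{puterman}. A \textbf{bandit} is an environment with one state. There $\F(\Pi)$ contains every distribution on $X$, including each point mass $e_x$.

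The true reward is an unknown member of a known, non-empty class $\Hc\subseteq[0,1]^X$. Fix a scale $\alpha\ge0$. For $V\subseteq\Hc$ and $z=(x,u)\in X\times[0,1]$, define
\[
V_z^+=\{R\in V:R(x)>u+\alpha\},\qquad V_z^-=\{R\in V:R(x)<u\}.
\]
We say that $V$ \textbf{shatters} $(z_1,\dots,z_k)$ if $V\cap V_{z_1}^{\sigma_1}\cap\dots\cap V_{z_k}^{\sigma_k}$ is non-empty for every choice of signs $\sigma$. The points $x_i$ of a shattered tuple are necessarily distinct. The \textbf{fat-shattering dimension} $\fat_\alpha(\Hc)$ is the greatest length of a shattered tuple. For $\alpha=0$ it is the pseudo-dimension, and for binary rewards and $\alpha<1$ it is the VC dimension. A class on an arbitrary domain is agnostically learnable from i.i.d.\ examples exactly when $\fat_\alpha$ is finite for all $\alpha>0$ \citep{bartlett96,alon}.

The \textbf{sequential fat-shattering dimension} is defined recursively. We set $\sfat_\alpha(\emptyset)=-1$. For non-empty $V$ it is at least $0$, and it is at least $k+1\ge1$ if and only if, for some $z$, both $V_z^+$ and $V_z^-$ have dimension at least $k$. It plays the corresponding role for online learning \citep{rakhlin15}.

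\subsection{Definitions and Basic Properties of Hacks and Patching}\label{sec:defs}

Throughout, $0<\eps\le1$, and $\Pi_0\subseteq\Pi$ is a set of \textbf{starting policies}.

\begin{definition}
A pair $(\pi,\pi')\in\Pi_0\times\Pi$ is an \textbf{$\eps$-hack} of a proxy $\tilde R$, for the true reward $R$, if
\[
J_{\tilde R}(\pi')\ge J_{\tilde R}(\pi)\qquad\text{and}\qquad J_R(\pi')<J_R(\pi)-\eps .
\]
If there is no such pair, then $\tilde R$ is \textbf{$\eps$-unhackable from $\Pi_0$}.
\end{definition}

Taking $\eps=0$ and $\Pi_0=\Pi$ would give the definition of \citet{skalse}, except that we count ties against the proxy. This prevents a constant proxy from qualifying for free, and it ensures that an unhackable proxy is useful. Indeed, if $\tilde R$ is $\eps$-unhackable from $\Pi_0$, then every policy that maximises $\tilde R$ over $\Pi$ has true value at least $\sup_{\pi\in\Pi_0}J_R(\pi)-\eps$.

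Our main choice of $\Pi_0$ comes from a \textbf{reference distribution} $\mu$ on $X$ and a \textbf{coverage} $C\ge1$:
\[
\Pi_C=\{\pi\in\Pi:\F^\pi(x)\le C\mu(x)\text{ for all }x\}.
\]
In a bandit, for example, $\Pi_C$ contains every policy that selects one of at most $C$ samples from $\mu$.

\begin{definition}
A \textbf{patching rule} maps each finite list of pairs in $\Pi_0\times\Pi$ to a proxy $X\to\mathbb R$. In round $t$, the rule outputs $\tilde R_t$ based on the earlier pairs. It then receives a \textbf{report}, which may be any $(\pi_t,\pi_t')\in\Pi_0\times\Pi$ with $J_{\tilde R_t}(\pi_t')\ge J_{\tilde R_t}(\pi_t)$. The \textbf{loss} of the report under $R$ is $\Delta_t=J_R(\pi_t)-J_R(\pi'_t)$, and the report is \textbf{genuine} for $R$ if $\Delta_t>\eps$.
\end{definition}

\begin{definition}
The \textbf{patch number} $M(\eps,\Pi_0)$ is the least $M$ such that, under some patching rule, no sequence of $M+1$ reports is entirely genuine for any $R\in\Hc$.
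\end{definition}

The rule may depend on the environment, $\Hc$, $\Pi_0$ and $\eps$, but not on $R$. The patch number has two readings. If we keep reporting hacks for as long as any exist, then we reach an $\eps$-unhackable proxy after at most $M$ patches. If we instead report only the hacks that occur during training, then at most $M$ training runs will ever contain one, whichever optimisers we use.

\section{Results}

We first determine the worst-case patch number for covered starting policies, and then for unrestricted ones. We next turn to individual environments, and finally to computation. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Patching Ends for Every Learnable Reward Class}\label{sec:main}

Our main theorem bounds the total loss from all hacks. It also tolerates mistaken reports.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
Take any environment, any $\mu$ and $C$, and any $0\le\alpha<\eps$. Let $d=\fat_\alpha(\Hc)$. There is a patching rule for $\Pi_C$ such that, for every $R\in\Hc$ and every sequence of reports,
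\[
\sum_{t\ \mathrm{genuine}}(\Delta_t-\alpha)\ \le\ 5d\ln\frac{6C}{\eps-\alpha}+5q,
\]
where $q$ is the number of reports that are not genuine for $R$. In particular, with $\alpha=\eps/2$,
\[
M(\eps,\Pi_C)\le\frac{10\,d}{\eps}\,\ln\frac{12C}{\eps}.
\]
\end{restatable}

With $\alpha=\eps/2$ and $q=0$, the losses themselves sum to at most $10d\ln(12C/\eps)$. The theorem applies, for instance, to ReLU networks with $W$ unrestricted weights and $L$ layers, for which $d=O(WL\log W)$ \citep{bartlett19}.

Roughly, the rule keeps a weighted collection of subsets of $\Hc$, each of which is a guess at why the past reports were hacks. A new report $(\pi,\pi')$ has two kinds of explanation: something that $\pi$ visits is good, or something that $\pi'$ visits is bad. Every subset passes weight to its refinements of both kinds. Each genuine report then multiplies the weight of the subsets that contain the true reward by a factor greater than $1$. We measure each subset by how often it shatters samples from $\mu$, and choose the proxy so that no report can noticeably increase the weighted total of these measures. The two facts together limit the number of genuine reports.

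The next theorem shows that the bound cannot be improved, and that the dimension is necessary for every class.

\begin{restatable}{theorem}{thmLower}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ such that the following hold, with $\mu$ uniform.
\begin{enumerate}[label=(\alph*)]
\item For all integers $d\ge6$, and all $C\ge2$ and $\eps\le\eps_0$, there are a bandit and a class of binary rewards of VC dimension at most $d$ with $M(\eps,\Pi_C)\ge c\,\frac d\eps\ln\frac C\eps$.
\item If any class $\Hc$ shatters $d\ge1$ points at a scale $\alpha>\eps$, then there is a bandit, whose actions are among these points, with $M(\eps,\Pi_1)\ge\lfloor(\alpha-\eps)^2d/8\rfloor$.
\end{enumerate}
\end{restatable}

The upper bound uses any scale below $\eps$, and the lower bound any scale above it. We can therefore locate the exact tolerance at which patching becomes possible.

\begin{restatable}{corollary}{corIff}\label{cor:iff}
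Let $\Hc$ be a class of $[0,1]$-valued functions on any domain, and let $\alpha^\star=\inf\{\alpha:\fat_\alpha(\Hc)<\infty\}$. Consider all environments whose state-action pairs are labelled by points of this domain, and all $\mu$. If $\eps>\alpha^\star$, then $M(\eps,\Pi_C)$ is uniformly bounded for each $C$. If $\eps<\alpha^\star$, then it is unbounded even for $C=1$. Hence it is bounded for all $\eps$ and $C$ if and only if $\Hc$ is learnable.
\end{restatable}

Optimisation pressure is often measured by KL divergence \citep{gao}. The same method protects every starting policy within a given divergence of the reference distribution.

\begin{restatable}{corollary}{corKL}\label{cor:kl}
If $\Pi_0=\{\pi:\mathrm{KL}(\F^\pi\,\|\,\mu)\le K\}$ and $d=\fat_{\eps/2}(\Hc)$, then $M(\eps,\Pi_0)\le110\,d\,(K+1)/\eps^2$.
\end{restatable}

This set contains $\Pi_{e^K}$, so Theorem~\ref{thm:lower} shows that linear growth in $dK$ is necessary. Consider the familiar training curve on which the proxy return keeps rising while the true return peaks and then collapses. If each such run is reported, then only $O(d(K+1)/\eps^2)$ runs can ever peak within $K$ nats of $\mu$ and then fall by more than $\eps$, however far they continue.

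\subsection{Hacks That May Start Anywhere}\label{sec:all}

We might hope to drop the reference distribution, and recover the symmetric definition of \citet{skalse} up to the tolerance $\eps$. This is possible, but under a much stronger condition.

\begin{restatable}{theorem}{thmAll}\label{thm:all}
In any environment, $M(\eps,\Pi)\le\frac{10}{\eps}\,\sfat_{\eps/2}(\Hc)\ln\frac{10}\eps$. In any bandit with two actions whose rewards are $0$ and $1$ under every $R\in\Hc$, we have $M(\eps,\Pi)\ge\sfat_{2\eps}(\Hc)$.
\end{restatable}

The sequential dimension is unbounded even for threshold functions on a line. Thus a tolerance alone does not rescue unhackability for learnable classes, and the asymmetry in our definition is needed. By Theorem~\ref{thm:main}, it is enough to restrict where a hack starts.

\subsection{Patching in a Fixed Environment}\label{sec:fixed}

The dimensions above describe the worst environment for a class. We now characterize the patch number of a given environment. Assume that $\F(\Pi_0)$ is non-empty, closed and convex, and let
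\[
D=\{\F^\pi-\F^{\pi'}:\pi\in\Pi_0,\ \pi'\in\Pi\}.
\]
Call a random sequence $y_1,\dots,y_T\in D$ with finitely many outcomes \textbf{fair} if $\E[y_t\mid y_1,\dots,y_{t-1}]=0$ for all $t$. This is a sequence of policy changes that, in expectation, neither raise nor lower any reward function. Define
\[
\Drift_T=\sup_{\text{fair sequences}}\ \E\,\sup_{R\in\Hc}\frac1T\sum_{t=1}^T\ip R{y_t}.
\]
We compare this with a quantity that involves only samples from the starting policies:
\[
\Gap_T=\sup\ \E\,\sup_{R\in\Hc}\frac1T\sum_{t=1}^T\big(J_R(\pi_t)-R(x_t)\big).
\]
Here $x_t\sim\F^{\pi_t}$, and the outer supremum is over all ways of choosing $\pi_t\in\Pi_0$ from $x_1,\dots,x_{t-1}$. For a single starting policy, $\Gap_T$ is the usual one-sided generalisation gap of $\Hc$ on $T$ i.i.d.\ samples.

\begin{restatable}{theorem}{thmFixed}\label{thm:fixed}
Take any environment, any $\Hc$, and any $\Pi_0$ with $\F(\Pi_0)$ non-empty, closed and convex. Let $M=M(\eps,\Pi_0)$. For all $T\ge1$:
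\begin{enumerate}[label=(\alph*)]
\item If $\Drift_T<\eps$, then $M<T$.
\item $\Drift_T\le\eps+5\big((M+1)\ln(2T+2)/T\big)^{1/4}$.
\item $\Drift_T\le3\,\Gap_T$. In a bandit, also $\Gap_T\le\Drift_T$.
\end{enumerate}
\end{restatable}

To interpret this, let $T(\eps)$ be the least $T$ with $\Drift_T<\eps$. Parts (a) and (b) give
\[
M<T(\eps)\qquad\text{and}\qquad T(\eps+\delta)=O\Big(\frac{M+1}{\delta^4}\log\frac{M+2}\delta\Big)\quad\text{for all }\delta\in(0,1].
\]
So, up to this slack, the patch number is the time it takes for random changes of policy to average out. The patch number is defined against an optimiser that sees each proxy and searches all of $\Pi$, yet it is governed by a process that never looks at a proxy. Part (c) shows that, in a bandit, this process can be taken to sample an action from a starting policy and commit to it.

The reason is the linearity of value in the visit counts, which also underlies the impossibility theorem of \citet{skalse}. If the dangerous changes of policy lie strictly on one side of a hyperplane through the origin, then a single reward function discourages all of them. Otherwise some mixture of them averages to zero. In that mixture, the destinations of the hacks have the same average visit counts as their starting points, and so they are covered after all.

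\subsection{Patching with a Supervised Learning Oracle}\label{sec:oracle}

The rule of Theorem~\ref{thm:main} is not computationally practical. Our last result needs only samples and an \textbf{ERM oracle}, which returns $h(G)=\sup_{R\in\Hc}\ip RG$ for a signed combination $G$ of point masses. Since rewards lie in $[0,1]$, this is weighted empirical risk minimisation with absolute loss and labels in $\{0,1\}$. Let $\Rad_N=\E\,h(\sum_{i\le N}\sigma_ie_{x_i})$, where the $x_i\sim\mu$ and the uniform signs $\sigma_i$ are independent.

To evaluate the reward of $x$ in round $t$, draw $j$ uniformly from $\{0,\dots,N-1\}$, draw $x_i$ and $\sigma_i$ as above, and draw $a_s\sim\F^{\pi_s}$ and $b_s\sim\F^{\pi'_s}$ for each earlier report, all independently. Then return
\begin{equation}\label{eq:oracle}
h(G_t)-h(G_t-e_x),\qquad\text{where}\qquad G_t=\sum_{i\le j}\sigma_ie_{x_i}+\frac12\sum_{s<t}(e_{a_s}-e_{b_s}).
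\end{equation}
This is a stochastic reward in $[0,1]$, and we let $\tilde R_t(x)$ be its mean. In words, we label the start of each hack as good and its destination as bad, add randomly labelled reference samples, and ask how much the best fit suffers if $x$ is also labelled as bad.

\begin{restatable}{theorem}{thmOracle}\label{thm:oracle}
Suppose $\Rad_N\le\eps N/(4C)$. Under the rule \eqref{eq:oracle}, any $T$ reports that start in $\Pi_C$, genuine or not, satisfy
\[
\sum_{t=1}^T\Delta_t\le\frac\eps2\Big(T+\frac NC\Big)\qquad\text{for every }R\in\Hc.
\]
In particular, if they are all genuine for some $R\in\Hc$, then $T<N/C$.
\end{restatable}

For pseudo-dimension $d\ge1$ we have $\Rad_N=O(\sqrt{dN})$ \citep[see][]{mendelson}. We can then take $N=O(dC^2/\eps^2)$, and the rule is hacked $O(dC/\eps^2)$ times. The theorem also says something about hacks that nobody notices. If we report every change of policy that starts in $\Pi_C$ and does not lower the proxy return, without checking it, then the average loss is at most $\eps$ once $T\ge N/C$.

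\section{Discussion}

Section~\ref{sec:lim} sets out what our results leave open, and Section~\ref{sec:imp} considers what they suggest about reward design.

\subsection{Limitations}\label{sec:lim}

We assume that the true reward is bounded, Markov, and contained in a known class. Theorem~\ref{thm:main} tolerates a class whose best member disagrees with some of the reports, and Theorem~\ref{thm:lower} shows that some bound on complexity is necessary. Still, the dimension of a class that captures human values may be enormous. Bounded rewards also fail to model settings in which a single hack is catastrophic.

Our bounds limit how many hacks can be reported, but they do not tell the designer when the last one has been found. The guarantee for unchecked reports in Theorem~\ref{thm:oracle} concerns only the average loss. An unhackable proxy also need not lead to anything better than the best starting policy.

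Some quantitative questions remain. The number of hacks for our oracle-based rule is linear in $C$, and we do not know whether such a rule can achieve the logarithmic dependence of Theorem~\ref{thm:main}. Theorem~\ref{thm:fixed} is tight only up to polynomial factors in the slack and a logarithm. Finally, exact empirical risk minimisation is itself hard for many classes, and we have not tested approximations to it.

\subsection{Implications}\label{sec:imp}

It is tempting to argue that a stronger optimiser will always find another exploit, so that patching cannot keep up. In our setting this argument fails. The number of hacks is determined by the complexity of the reward class and by the range of behaviours that the proxy must value correctly. It has an upper bound that holds for all optimisers at once.

How the proxy is patched matters, however. Section~\ref{sec:example} shows that fitting the most plausible reward, or several of them, can fail indefinitely. Both of our rules use unlabelled reference behaviour to decide how far a hack should be generalised, and both may output proxies that lie outside $\Hc$. This suggests that estimating the true reward and choosing the reward to optimise should be treated as separate problems.

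\section{Conclusion}

We have shown that reward hacking can be patched away, against arbitrary optimisers and uniformly over environments, exactly for the reward classes that are learnable from examples. We determined the optimal number of patches up to a constant factor, characterized it in each environment, and reduced patching to empirical risk minimisation. Exact unhackability requires a proxy that is equivalent to the true reward, but a proxy that is safe to optimise from ordinary starting points can be reached after a bounded number of hacks.

\appendix

\section{Overview}

Appendix~\ref{app:proofs} proves the results in the order of Section~\ref{sec:main} to Section~\ref{sec:oracle}. In the lower bounds, we first generate reports against a given rule, and then choose a true reward for which they are all genuine. This is legitimate because the rule sees only the reports.

\section{Proofs}\label{app:proofs}

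\subsection{Patching Ends for Every Learnable Reward Class}

Fix $0\le\alpha<\eps$, and let $\beta=(\eps-\alpha)/5$ and $m=\lceil1/\beta\rceil$. Let $u$ be uniform on $\{1/m,2/m,\dots,1\}$. For every $r\in[0,1]$,
\begin{equation}\label{eq:grid}
\Pb(r<u)\ge1-r\qquad\text{and}\qquad\Pb(r>u+\alpha)\ge r-\alpha-\beta.
\end{equation}
We write $z\sim\pi$ if $z=(x,u)$ with $x\sim\F^\pi$ independent of $u$, and define $z\sim\mu$ likewise.

\begin{definition}
A real function $Z$ on subsets of $\Hc$ is a \textbf{potential} for $\Pi_0$ if $Z(\emptyset)=0$, if $1\le Z(V)\le Z(V')$ whenever $\emptyset\ne V\subseteq V'$, and if
\begin{equation}\label{eq:split}
\E_{z\sim\pi}\big[Z(V_z^+)+Z(V_z^-)\big]\le(1+\beta)Z(V)\qquad\text{for all }V\subseteq\Hc\text{ and }\pi\in\Pi_0.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:rule}
If $Z$ is a potential for $\Pi_0$, then there is a patching rule such that, for every $R\in\Hc$ and every sequence of reports of which $q$ are not genuine for $R$,
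\[
\sum_{t\ \mathrm{genuine}}(\Delta_t-\alpha)\le5\ln Z(\Hc)+5q.
\]
\end{lemma}

\begin{proof}
The rule keeps non-negative weights $w_t(V)$ on finitely many subsets of $\Hc$. Initially $w_1(\Hc)=1$, and all other weights are $0$. Let $Z_t=\sum_Vw_t(V)Z(V)$. The proxy is
\[
\tilde R_t(x)=1-\frac1{Z_t}\sum_Vw_t(V)\,\E_u\,Z\big(V^-_{(x,u)}\big)\ \in[0,1].
\]
After the report $(\pi,\pi')$, the new weight of a set $V'$ is
\[
w_{t+1}(V')=\frac12\,w_t(V')+\frac12\sum_Vw_t(V)\Big(\Pb_{z\sim\pi}(V_z^+=V')+\Pb_{z\sim\pi'}(V_z^-=V')\Big).
\]
The weight of $\Hc$ stays positive, so $Z_t>0$. Write $\tilde J=J_{\tilde R_t}$.

\textbf{Step 1: $Z_t$ grows slowly.} By the definition of the proxy,
\[
\sum_Vw_t(V)\,\E_{z\sim\pi'}Z(V_z^-)=Z_t\big(1-\tilde J(\pi')\big).
\]
This identity holds for every policy, covered or not. Applying it to $\pi\in\Pi_0$, and using \eqref{eq:split},
\[
\sum_Vw_t(V)\,\E_{z\sim\pi}Z(V_z^+)\le(1+\beta)Z_t-Z_t\big(1-\tilde J(\pi)\big)=Z_t\big(\beta+\tilde J(\pi)\big).
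\]
Every report has $\tilde J(\pi)\le\tilde J(\pi')$, and so
\[
Z_{t+1}\le\tfrac12Z_t\big(2+\beta+\tilde J(\pi)-\tilde J(\pi')\big)\le Z_t(1+\beta/2).
\]

\textbf{Step 2: the weight of the true reward grows quickly.} Let $p_t=\sum_{V\ni R}w_t(V)$. Then
\[
p_{t+1}=\tfrac12p_t\Big(1+\Pb_{z\sim\pi}\big(R(x)>u+\alpha\big)+\Pb_{z\sim\pi'}\big(R(x)<u\big)\Big).
\]
This is at least $p_t/2$. By \eqref{eq:grid}, it is also at least $p_t\big(1+(\Delta_t-\alpha-\beta)/2\big)$.

\textbf{Step 3: comparison.} Non-empty sets have $Z(V)\ge1$, so $p_t\le Z_t$. Hence $\ln(p_t/Z_t)$ starts at $-\ln Z(\Hc)$ and is never positive. A report that is not genuine lowers it by at most $\ln2+\beta/2<1$. For a genuine report we have $\beta<(\Delta_t-\alpha)/5$. Since $\ln(1+y)\ge\frac45y$ on $[0,\frac12]$, such a report raises it by at least
\[
\tfrac25(\Delta_t-\alpha-\beta)-\tfrac12\beta\ \ge\ \big(\tfrac25-\tfrac9{50}\big)(\Delta_t-\alpha)\ \ge\ \tfrac15(\Delta_t-\alpha).
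\]
Summing over the reports proves the lemma.
\end{proof}

The next lemma adapts the weighted shattering potential of \citet{blanchard}. Let $\rho_k(V)$ be the probability that $V$ shatters a tuple $\mathbf z_k$ of $k$ independent draws $z\sim\mu$. In particular, $\rho_0(V)=1$ if $V$ is non-empty, and $\rho_k(\emptyset)=0$ for all $k$.

\begin{lemma}\label{lem:shatter}
Let $d=\fat_\alpha(\Hc)$, let $n>1$, and let $Z(V)=\sum_{k=0}^dn^k\rho_k(V)$. Then $Z(\Hc)\le(n+1)^d$. If $n=C/\beta$, then $Z$ is a potential for $\Pi_C$. If $\ln n=(K+1)/\beta$, then $Z$ is a potential for $\{\pi:\mathrm{KL}(\F^\pi\|\mu)\le K\}$.
\end{lemma}

\begin{proof}
Only \eqref{eq:split} needs an argument, and we may assume $V\ne\emptyset$. If one of $V_z^+$ and $V_z^-$ shatters $\mathbf z_k$, then so does $V$. If both do, then $V$ also shatters $(\mathbf z_k,z)$. Therefore
\[
Z(V_z^+)+Z(V_z^-)\le\big(1+Y(z)\big)Z(V),\qquad\text{where}\quad Y(z)=\frac1{Z(V)}\sum_{k=0}^dn^k\,\Pb\big(V\text{ shatters }(\mathbf z_k,z)\big).
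\]
We have $0\le Y\le1$. Since $\rho_{d+1}(V)=0$,
\[
\E_{z\sim\mu}Y=\frac1{Z(V)}\sum_{k=0}^dn^k\rho_{k+1}(V)\le\frac1n.
\]
If $\pi\in\Pi_C$, then $\E_{z\sim\pi}Y\le C/n$, which proves the first case. For the second, the Donsker--Varadhan inequality and the bound $n^Y\le1+(n-1)Y$ give
\[
(\ln n)\,\E_{z\sim\pi}Y\le K+\ln\E_{z\sim\mu}n^Y\le K+\ln2.\qedhere
\]
\end{proof}

\thmMain*
\begin{proof}
Combine Lemmas~\ref{lem:rule} and~\ref{lem:shatter}, noting that $C/\beta+1\le6C/(\eps-\alpha)$. When $\alpha=\eps/2$, each genuine report contributes more than $\eps/2$ to the sum.
\end{proof}

For the lower bound we need a simple family of sets that is hard to hit, in the manner of \citet{komlos}.

\begin{lemma}\label{lem:net}
For all sufficiently small $p>0$, there are a finite set $Y$ and a family $\mathcal B$ of at most $p^{-3}$ subsets of $Y$ with the following properties. Every $B\in\mathcal B$ has $|B|\ge p|Y|/2$. Every subset of $Y$ of size at most $\ell=\lfloor\ln(1/p)/(2p)\rfloor$ is disjoint from some $B\in\mathcal B$. The family $\mathcal B\cup\{\emptyset\}$ has VC dimension at most $6$.
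\end{lemma}

\begin{proof}
Let $|Y|=\lfloor p^{-2}\rfloor$. Draw $N=\lfloor p^{-3}\rfloor$ sets, placing each point in each set independently with probability $p$. By a Chernoff bound, the first property fails with probability at most $Ne^{-p|Y|/8}$. A random set misses $\ell$ given points with probability $(1-p)^\ell\ge e^{-2p\ell}\ge p$, so the second property fails with probability at most $|Y|^\ell e^{-pN}$. Shattering $7$ points requires $127$ distinct sets for the non-empty patterns, with $7\cdot2^6=448$ prescribed memberships. So the third property fails with probability at most $|Y|^7N^{127}p^{448}\le p^{53}$. All three bounds tend to $0$ as $p\to0$.
\end{proof}

\thmLower*
\begin{proof}
(a) Apply Lemma~\ref{lem:net} with $p=3\eps$, and set
\[
k=\lfloor d/6\rfloor,\qquad h=1+\Big\lfloor\frac{\ln(C/2)}{4\ln(1/p)}\Big\rfloor .
\]
Consider the tree whose nodes are the sequences of fewer than $h$ members of $\mathcal B$. It has at most $(|\mathcal B|+1)^{h-1}\le p^{-4(h-1)}\le C/2$ nodes. Give each node its own copy of $Y$, which we call its block. A sequence $(B_1,\dots,B_h)$ defines a reward that is $1$ on the copy of $B_j$ in the block of $(B_1,\dots,B_{j-1})$, for each $j\le h$, and $0$ elsewhere.

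These rewards have VC dimension at most $6$. Indeed, a shattered set must lie in blocks along one path, since all its points can have reward $1$ at once. It cannot meet two different blocks, because a reward of $1$ in the deeper block determines all rewards in the shallower one. So it lies in one block, where the available patterns are among those of $\mathcal B\cup\{\emptyset\}$.

The actions of our bandit are the points of $k$ disjoint copies of this tree, and $\Hc$ chooses a sequence separately in each copy. Its VC dimension is at most $6k\le d$.

Fix a patching rule. We keep a current node in each tree, starting at the root. While at least $k/2$ trees are unfinished, let $\pi$ be uniform on the union of their current blocks. This union contains at least a fraction $\frac12\cdot\frac2C$ of all actions, so $\pi\in\Pi_C$. Let $\pi'$ take an action of greatest proxy reward in the union, and report $(\pi,\pi')$. Once $\ell$ reports have ended in a block, choose $B\in\mathcal B$ that misses their actions, and move to the corresponding child. A tree is finished after $h$ such choices.

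When the process stops, choose for each unfinished tree a set $B$ that misses the reported actions in its current block, and complete its sequence arbitrarily. This defines some $R\in\Hc$. Every report has $J_R(\pi)\ge p/2>\eps$ and $J_R(\pi')=0$, so every report is genuine. More than $k/2$ trees are finished, so there were at least $kh\ell/2$ reports. Finally, $h\ln(1/p)\ge\max\{\ln(1/p),\frac14\ln(C/2)\}$, and so $kh\ell/2=\Omega(\frac d\eps\ln\frac C\eps)$.

(b) Let $\kappa=(\alpha-\eps)/2$. The interval $[0,1]$ is covered by at most $2/\kappa$ intervals of length $\kappa$. So at least $\kappa d/2$ of the shattered points have thresholds in some interval $[u_0,u_0+\kappa]$, where $u_0$ is the least of these thresholds. Use these points as the actions, and let $\pi$ be uniform. For $\lfloor\kappa^2d/2\rfloor$ rounds, report $\pi$ together with an action of greatest proxy reward. At most a fraction $\kappa$ of the actions is reported. By shattering, some $R\in\Hc$ is below $u_0+\kappa$ on the reported actions and above $u_0+\alpha$ on the others. Since $u_0+\alpha\le1$, we have $J_R(\pi)\ge(1-\kappa)(u_0+\alpha)\ge u_0+\alpha-\kappa$. Every report therefore loses more than $\alpha-2\kappa=\eps$.
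\end{proof}

\corIff*
\begin{proof}
The class induced on $X$ by a labelling has dimension at most that of $\Hc$, at every scale. If $\eps>\alpha^\star$, apply Theorem~\ref{thm:main} with $\alpha\in(\alpha^\star,\eps)$. If $\eps<\alpha^\star$, apply Theorem~\ref{thm:lower}(b) with $\alpha\in(\eps,\alpha^\star)$ and arbitrarily large $d$. Learnability is equivalent to $\alpha^\star=0$.
\end{proof}

\corKL*
\begin{proof}
Use the second case of Lemma~\ref{lem:shatter} with $\alpha=\eps/2$. Then $\ln n=10(K+1)/\eps$, so $\ln Z(\Hc)\le11d(K+1)/\eps$. Lemma~\ref{lem:rule} gives $M\le\frac{10}\eps\ln Z(\Hc)$.
\end{proof}

\subsection{Hacks That May Start Anywhere}

\thmAll*
\begin{proof}
For the upper bound, let $\alpha=\eps/2$, so that $\beta=\eps/10$. Set $Z(\emptyset)=0$, and $Z(V)=\beta^{-\sfat_\alpha(V)}$ otherwise. For non-empty $V$ and any $z$, at least one of $V_z^+$ and $V_z^-$ has smaller dimension than $V$, and neither has larger dimension. Hence $Z(V_z^+)+Z(V_z^-)\le(1+\beta)Z(V)$, and $Z$ is a potential for $\Pi$. Now apply Lemma~\ref{lem:rule}.

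For the lower bound, work at the scale $2\eps$, and start with $V=\Hc$. While $\sfat_{2\eps}(V)\ge1$, choose $z=(x,u)$ such that $V_z^+$ and $V_z^-$ both have dimension at least $\sfat_{2\eps}(V)-1$. Since $V_z^+\neq\emptyset$, we have $u+\eps<1$. Let $\pi_x$ take the action $x$, and let $\pi_u$ mix the two known actions so that its true value is $u+\eps$. If the proxy values $\pi_x$ at least as highly as $\pi_u$, report $(\pi_u,\pi_x)$ and replace $V$ by $V_z^-$. Otherwise, report $(\pi_x,\pi_u)$ and replace $V$ by $V_z^+$. In both cases the report is genuine for every reward that remains. This lasts for at least $\sfat_{2\eps}(\Hc)$ rounds, and leaves $V$ non-empty.
\end{proof}

\subsection{Patching in a Fixed Environment}

\thmFixed*
\begin{proof}
The set $D$ is compact and convex, it contains $0$, and $|\ip Ry|\le1$ for $R\in\Hc$ and $y\in D$. For $L\in\mathbb R^X$, let $\Phi_0(L)=\Psi_0(L)=\sup_{R\in\Hc}\ip RL$, and define
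\[
\Phi_T(L)=\sup_{y}\ \E\,\Phi_{T-1}(L+y),\qquad\Psi_T(L)=\sup_{\pi\in\Pi_0}\E_{x\sim\F^\pi}\Psi_{T-1}(L+\F^\pi-e_x).
\]
The first supremum is over random elements $y$ of $D$ with finitely many values and mean $0$. By backward induction, $\Phi_T(0)=T\,\Drift_T$ and $\Psi_T(0)=T\,\Gap_T$. All of these functions are convex, and $1$-Lipschitz in the $\ell_1$ norm.

\textbf{Part (a).} For $V\subseteq\Hc$ and $y\in D$, let $V_y=\{R\in V:\ip Ry>\eps\}$. Call $V$ \emph{$0$-hard} if it is non-empty. Call it \emph{$T$-hard} if, for every proxy $\tilde R$, there is a $y\in D$ such that $\ip{\tilde R}y\le0$ and $V_y$ is $(T-1)$-hard. If $\Hc$ is not $T$-hard, then $M<T$. Indeed, the rule can output a proxy that witnesses this and continue recursively, so that no reward makes $T$ reports all genuine. It therefore suffices to show that every $T$-hard $V$ satisfies
\[
\Phi_T(L)\ge\inf_{R\in V}\ip RL+\eps T\qquad\text{for all }L.
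\]
This is clear for $T=0$. For $T\ge1$, let $K$ be the closure of the set of $y\in D$ for which $V_y$ is $(T-1)$-hard. By induction and continuity, $\Phi_{T-1}(L+y)\ge\inf_{R\in V}\ip RL+\eps T$ for all $y\in K$. The convex hull of $K$ is compact. If it did not contain $0$, then some $\tilde R$ would have $\ip{\tilde R}y>0$ throughout $K$, contradicting hardness. So $K$ supports a distribution with finitely many values and mean $0$. Averaging over it completes the induction.

\textbf{Part (b).} Let $\Lambda=(M+1)\ln(2T+2)$ and $\delta=(\Lambda/T)^{1/4}$. Since $\Drift_T\le1$, we may assume $\delta\le1$. Fix a fair sequence and a rule that attains $M$. We identify each element of $D$ with a fixed pair of policies that realises it. The idea is to bundle the fair sequence into reports.

For a proxy $\tilde R$, let $y^\circ$ maximise $-\ip{\tilde R}y$ over $D$, and let $\lambda\ge0$ be the maximum. If $\tilde R$ is in force at time $t$, define the \emph{gain} $g_t=-\ip{\tilde R}{y_t}/\lambda\le1$. If $\lambda=0$, then fairness forces $\ip{\tilde R}{y_t}=0$, and we set $g_t=0$. Call $t$ \emph{kept} if $g_t\ge-1/\delta$, and \emph{dropped} otherwise. Provided that $\tilde R$ is determined by the past, $g_t$ has conditional mean $0$. Markov's inequality for $1-g_t$ then gives, conditionally on the past,
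\begin{equation}\label{eq:kept}
\Pb(t\text{ dropped})\le\delta,\qquad\text{and we also have}\qquad\E\big[g_t\mathbf 1(t\text{ kept})\big]\ge0.
\end{equation}
Consider an interval of times during which $\tilde R$ is in force. Suppose it has $k$ kept times, with total gain $G$, and let $G_-=\max\{-G,0\}$. Its \emph{bundle} is
\[
\bar y=\frac{\sum_{t\text{ kept}}y_t+G_-\,y^\circ}{k+G_-},
\]
or $\bar y=0$ if $k=0$. Then $\bar y\in D$ and $\ip{\tilde R}{\bar y}\le0$, so $\bar y$ is a valid report. If it is not genuine for $R$, then
\begin{equation}\label{eq:bundle}
\sum_{t\text{ kept}}\ip R{y_t}\le\eps(k+G_-)+G_-\le\eps k+2G_-.
\end{equation}

Each set $I\subseteq\{1,\dots,T\}$ with $|I|\le M$ defines a run of the rule: after each time in $I$, we report the bundle of the times since the previous report. For fixed $I$, the proxy in force is determined by the past. Removing $I$ splits $\{1,\dots,T\}$ into at most $M+1$ intervals. For any union $Q$ of these intervals, define
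\[
\xi_t(I,Q)=\mathbf 1(t\text{ dropped})-2g_t\mathbf 1(t\in Q,\ t\text{ kept}).
\]
There are at most $(T+1)^M2^{M+1}\le e^\Lambda$ pairs $(I,Q)$.

Now fix an outcome of the sequence and some $R\in\Hc$. Build $I$ greedily, by reporting as soon as the current bundle is genuine for $R$. The choice of rule ensures $|I|\le M$. By construction, \eqref{eq:bundle} applies to each interval that remains when $I$ is removed. Let $Q$ be the union of those with $G<0$. Each time that is dropped or lies in $I$ contributes at most $1$, and so
\[
\sum_{t=1}^T\ip R{y_t}\le\eps T+M+\sum_{t=1}^T\xi_t(I,Q).
\]
For fixed $(I,Q)$, each $\xi_t$ lies in $[-2,2/\delta]$, an interval of length at most $4/\delta$. By \eqref{eq:kept}, it has conditional mean at most $\delta$. Hoeffding's lemma gives $\E\exp\big(\theta\sum_t(\xi_t-\delta)\big)\le\exp(2\theta^2T/\delta^2)$ for all $\theta>0$. Therefore
\[
\E\max_{I,Q}\sum_t\xi_t(I,Q)\le\delta T+\inf_{\theta>0}\Big(\frac\Lambda\theta+\frac{2\theta T}{\delta^2}\Big)=(1+2\sqrt2)\,\delta T.
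\]
Since $M\le\Lambda=\delta^4T\le\delta T$, we obtain $\Drift_T\le\eps+(2+2\sqrt2)\delta\le\eps+5\delta$.

\textbf{Part (c).} In a bandit, $y_t=\F^{\pi_t}-e_{x_t}$ defines a fair sequence, so $\Gap_T\le\Drift_T$. For the other inequality, let $\nu$ be any random distribution on $X$ with mean $\bar\nu\in\F(\Pi_0)$. A draw $x\sim\nu$ has marginal law $\bar\nu$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\,\Psi_{T-1}(L+\bar\nu-\nu)\le\E_{x\sim\bar\nu}\Psi_{T-1}(L+\bar\nu-e_x)\le\Psi_T(L).
\end{equation}
Let $y=f-f'$ have finitely many values and mean $0$, with $f\in\F(\Pi_0)$ and $f'\in\F(\Pi)$. Then $f$ and $f'$ have the same mean $\bar f\in\F(\Pi_0)$, and
\[
\frac y3=\frac23\cdot\frac{f-\bar f}2+\frac13\,(\bar f-f').
\]
By \eqref{eq:jensen}, $\E\,\Psi_{T-1}(L+\bar f-f')\le\Psi_T(L)$. Next, let $f^\circ$ be an independent copy of $f$. Given the unordered pair $\{f,f^\circ\}$, the distribution $f^\circ$ has mean $(f+f^\circ)/2\in\F(\Pi_0)$. Jensen's inequality, followed by \eqref{eq:jensen} conditionally on this pair, gives
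\[
\E\,\Psi_{T-1}\Big(L+\frac{f-\bar f}2\Big)\le\E\,\Psi_{T-1}\Big(L+\frac{f+f^\circ}2-f^\circ\Big)\le\Psi_T(L).
\]
By convexity, $\E\,\Psi_{T-1}(L+y/3)\le\Psi_T(L)$. Induction on $T$ now shows that $\Phi_T(3L)\le3\Psi_T(L)$ for all $L$, and we take $L=0$.
\end{proof}

\subsection{Patching with a Supervised Learning Oracle}

\thmOracle*
\begin{proof}
Fix the reports. All expectations are over the draws in \eqref{eq:oracle}. The function $h$ is convex and subadditive. Define
\[
s_t(x)=\E\big[h(G_t+e_x)+h(G_t-e_x)-2h(G_t)\big]\ge0,
\]
so that $\E[h(G_t+e_x)-h(G_t)]=\tilde R_t(x)+s_t(x)$. Let $G_t^{(j)}$ denote $G_t$ for a given value of $j$. Adding a draw from $\mu$ with a random sign turns $G_t^{(j)}$ into $G_t^{(j+1)}$. The average over $j$ therefore telescopes:
\[
\ip{s_t}\mu=\frac2N\sum_{j=0}^{N-1}\E\big[h(G_t^{(j+1)})-h(G_t^{(j)})\big]=\frac2N\,\E\big[h(G_t^{(N)})-h(G_t^{(0)})\big]\le\frac{2\,\Rad_N}N\le\frac\eps{2C}.
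\]
Since $s_t\ge0$ and $\pi_t\in\Pi_C$, this gives $\ip{s_t}{\F^{\pi_t}}\le\eps/2$.

Next, $G_{t+1}$ is distributed as the midpoint of $G_t+e_{a_t}$ and $G_t-e_{b_t}$. By convexity,
\[
\E\,h(G_{t+1})-\E\,h(G_t)\le\frac12\Big(J_{\tilde R_t}(\pi_t)+\ip{s_t}{\F^{\pi_t}}-J_{\tilde R_t}(\pi_t')\Big)\le\frac\eps4.
\]
By Jensen's inequality, $\Rad_j$ is non-decreasing in $j$, so $\E\,h(G_1)\le\Rad_N\le\eps N/(4C)$. Hence, for every $R\in\Hc$,
\[
\frac12\sum_{t=1}^T\Delta_t=\ip R{\E\,G_{T+1}}\le\E\,h(G_{T+1})\le\frac{\eps N}{4C}+\frac{\eps T}4.
\]
If all the reports are genuine, then the left side exceeds $\eps T/2$, which gives $T<N/C$.
\end{proof}

\end{document}
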